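# Long-term Data Sharing with a Forgetful Ledger

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that pools data with its competitors may try to corrupt the shared model while privately recovering the correct one. Gafni and Tennenholtz showed that standard algorithms admit such exclusivity attacks when firms may send updates at will. We ask whether any accurate learning algorithm is safe in that setting.

We give a regression algorithm that is asymptotically equivalent to least squares on i.i.d. data and is not vulnerable for any number of Sybil identities. Its protection survives when the attacker wants only a good estimate. We compute exactly how much accuracy an attacker must give up to bias the shared model, and we prove that no algorithm asymptotically equivalent to least squares can charge more.

## 1 The Work in Context

### 1.1 Exclusivity Attacks under Continuous Communication

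In the model of Gafni and Tennenholtz [7], firms send data to a ledger, which broadcasts a model fitted to what it has received. A firm cares first about knowing the right model, and second about its competitors not knowing it. In the *continuous* protocol, the ledger answers every update, and a firm with $\ell$ identities can send $\ell$ updates in a row.

Under this protocol the maximum, $k$-center ($k\ge3$) and least squares can all be attacked with one identity. With $d+2$ identities, least squares on $d$ features can be attacked on every input. The remedy in [7] is to change the protocol and collect updates in rounds. We keep the protocol and ask:

> Can a learning algorithm be safe under continuous communication, against any number of identities, without losing statistical accuracy?

### 1.2 Ledgers that Forget

A least squares ledger retains everything relevant about an honest update, however corrupted its current model is. The attacker can extract that information later. Suppose instead that the ledger evaluates each point at the model on display and then discards it. Corrupting the display now damages the attacker's own source of information.

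**Example 1.** A ledger fits a line $y=a+bz$ by taking a gradient step of size $\frac12$ on $\frac12(y-a-bz)^2$ for each new point. Under truthful play it would now display $(a,b)=(0,0)$, but an attacker has moved it to $(1,0)$. An honest firm then reports either $(z,y)=(0,1)$ or $(z,y)=(1,1)$. Both points lie on the displayed line, so neither moves the model, and no later probing distinguishes them. The truthful model is $(\frac12,0)$ in one case and $(\frac12,\frac12)$ in the other.

**Remark 1.** *Is this more than a technicality?* The example uses carefully placed data, and it defeats only an attacker who insists on the exact output. A real firm might accept an equally accurate estimate. Most of our work therefore concerns random data, and how accurate an attacker can be while it misleads others.

### 1.3 Our Results

- We define *forgetful regression*. It is not vulnerable in the sense of [7] for any $\ell$ (Theorem 1). It is also *efficient*: on $t$ i.i.d. points it is within $o_P(t^{-1/2})$ of least squares (Theorem 2). It needs no payments, identities or private messages.

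- In the linear model with Gaussian noise, the least risk that an attacker can achieve while biasing its output by $\delta$ is an explicit quantity $\pi(\delta)$. No efficient algorithm forces a larger risk, for any $\delta$ (Theorem 3). For example, take Gaussian features and a small firm that doubles its rivals' mean squared prediction error. It multiplies its own estimation risk by a factor within $\frac1{d+1}$ of $2$, as if it had lost half of the pooled data.

- Every attack that keeps the model wrong for a positive fraction of the time has a strictly positive cost, however it varies the bias (Corollary 1).

- Simpler designs fail. Every non-constant order-independent algorithm is vulnerable (Proposition 1). An algorithm that tracks least squares on *all* inputs, as fine rounding does, can be biased at no cost (Proposition 2).

| | Efficient | Vulnerable | Attacker's risk at bias $\delta\neq0$ |
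|---|---|---|---|
| Least squares | Yes | Yes, for all $\ell\ge1$ [7] | $\pi(0)$, as under truthful play |
| Forgetful regression | Yes | No, for all $\ell$ | $\pi(\delta)>\pi(0)$, the largest possible |

*Table 1. Regression in the continuous protocol.*

Appendix A discusses earlier work and the origins of our tools.

## 2 Model and Vulnerability Notions

We recall the continuous protocol of [7], with at least two agents. A *nature-input* $\mathcal I$ is a finite sequence of pairs $\langle i,U\rangle$, each privately delivering a *factual update* $U$ to agent $i$. Agents send *ledger updates*. After each one, the ledger applies an algorithm $\rho$ to the sequence of ledger updates, without their senders' names, and broadcasts the result. An agent may send at most $\ell$ updates in a row, and nature proceeds once everyone is silent. Before any broadcast, the last output is taken to be the public initial value $\rho(\emptyset)$.

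The *observed history* $O_j$ consists of agent $j$'s factual updates, its ledger updates and all broadcasts. A strategy maps $O_j$ to an update or to silence. As in [7, footnote 3], strategies enforce the limit $\ell$ themselves. An agent that has stopped sending thus stays silent until it observes something new, and it cannot see an honest update coming.

The strategy $truth_j$ forwards each factual update and sends nothing else. We write $R_{\mathcal I,s_j}$ for the run in which $j$ plays $s_j$ and the others are truthful.

**Definition 1** ([7]). An algorithm is *$\ell$-NCC-vulnerable* if some agent $j$ has a strategy $s_j$ such that:

(i) For some $\mathcal I$, the runs $R_{\mathcal I,s_j}$ and $R_{\mathcal I,truth_j}$ have different last outputs.

(ii) For all $\mathcal I,\mathcal I'$, if $O_j(R_{\mathcal I,s_j})=O_j(R_{\mathcal I',s_j})$ then $O_j(R_{\mathcal I,truth_j})=O_j(R_{\mathcal I',truth_j})$.

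An algorithm that is not vulnerable is also not vulnerable\*, the stronger notion of [7] that asks for (i) on every input.

Fix $d\ge1$ and let $p=d+1$. A data point is a pair $(x,y)$ with $x\in\{1\}\times\mathbb R^d$ and $y\in\mathbb R$. An update is a finite list of points, and an output is a vector $\beta\in\mathbb R^p$. The *score* of a point at $\beta$ is
$$g(\beta;x,y)=x\,(y-x\cdot\beta).$$

**Definition 2.** A possibly randomized algorithm is *efficient* if the following holds for every distribution of $(x,y)$ with finite fourth moments and invertible $\Sigma=\mathbb E\,xx^T$. When $t$ i.i.d. points arrive as single-point updates, the output differs from their least squares fit by $o_P(t^{-1/2})$.

In words, the algorithm can replace least squares whether or not the linear model is correct.

## 3 Regression in the Continuous Communication Protocol

### 3.1 Sneak Attacks and Order-Independent Algorithms

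A *multi-set algorithm* depends only on the multi-set of points received. A sneak attack in the sense of [7] rules out the whole class.

**Proposition 1.** *Every non-constant multi-set algorithm is $1$-NCC-vulnerable.*

*Proof.* Choose $U$ with $\rho(U)\ne\rho(\emptyset)$. If $j$'s first observation is the factual update $U$, it stays silent. At its next observation it sends $U$, together with its new factual update if it has one. Otherwise it is truthful.

Condition (i) holds on the input $(\langle j,U\rangle)$. For (ii), the agent can reconstruct the truthful history whenever it deviates. The first truthful output is $\rho(U)$, the second is the broadcast that follows the delayed update, and the later ones are unchanged. ∎

### 3.2 Forgetful Regression and Vulnerability

Let $\nu_k=1^7+\dots+k^7$, and let $Z_1,Z_2,\dots$ be independent $N(0,I_p)$ vectors private to the ledger.

> **Algorithm 1: Forgetful regression $\rho_F$**
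>
> Start with $\beta_0=0$ and $S_0=I$. Read points in order of arrival, ignoring the boundaries between updates. In epoch $k=1,2,\dots$:
>
> 1. *Feature slot.* Read one point, discard its label, and set $S_k=S_{k-1}+xx^T$.
> 2. *Score slots.* Read $k^7$ points, keeping only the sum $G_k$ of their scores at $\beta_{k-1}$.
> 3. With $\tau_k=k^3(1+|\beta_{k-1}|)$, set
> $$\beta_k=\beta_{k-1}+\frac{k}{\nu_k}\,S_k^{-1}\,(G_k+\tau_kZ_k).$$
>
> After each update, output the latest $\beta_k$.

Epochs count points, so they differ from the rounds of the periodic protocol. An attacker can end an epoch whenever it likes, and can isolate each honest point in an epoch of its own. The noise guards against this in Section 4. The two theorems of this section hold without it.

**Theorem 1.** *For every fixed value of $Z_1,Z_2,\dots$ and every $\ell$, the algorithm $\rho_F$ is not $\ell$-NCC-vulnerable.*

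The *state* of the ledger consists of the epoch, the next slot, the displayed model, the matrix $S$ and the partial score sum. The theorem rests on one claim.

**Claim 1.** *Let $Q$ and $Q'$ be states displaying $\beta\ne\beta'$, respectively. There are updates $U,\bar U$ that lead from $Q'$ to the same state, and from $Q$ to different outputs.*

*Proof.* If both states are at feature slots, begin both updates with the same arbitrary point. This changes neither model, so we may assume that at least one state is at a score slot. The updates differ only in their next point.

*Case 1: $Q'$ is at a feature slot, so $Q$ is at a score slot.* Use $(x,0)$ and $(x,1)$ for any $x$. These have the same effect on $Q'$, and give different score sums from $Q$.

*Case 2: $Q'$ is at a score slot.* Choose feature vectors $x\ne\bar x$ with $x\cdot(\beta'-\beta)\ne0$. Use $(x,x\cdot\beta')$ and $(\bar x,\bar x\cdot\beta')$. Both have score zero at $\beta'$, so they have the same effect on $Q'$. Their scores at $\beta$ differ, because $x$ and $\bar x$ are linearly independent. Also $xx^T\ne\bar x\bar x^T$. From $Q$ we therefore get either different score sums or different matrices $S\ne\bar S$, according to the type of its slot.

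Now extend both updates by common points until $Q$'s epoch ends. Different score sums with the same matrix give different outputs. If instead $S\ne\bar S$, the outputs differ unless the common vector $G_k+\tau_kZ_k$ lies in the proper subspace $\ker(S^{-1}-\bar S^{-1})$. The score of the last common point can be any vector with nonzero first coordinate, so we can avoid that subspace. ∎

*Proof of Theorem 1.* Suppose $s_j$ satisfies (i) on $\mathcal I$. Let $Q$ and $Q'$ be the final states under $truth_j$ and $s_j$. Extend $\mathcal I$ by $\langle i,U\rangle$ or by $\langle i,\bar U\rangle$, where $i\neq j$ and the updates come from Claim 1.

Under $s_j$ both extensions lead to the same state, so the broadcast and all of $j$'s subsequent exchanges with the ledger coincide. Under $truth_j$ the last outputs differ. This violates (ii). ∎

**Theorem 2.** *The algorithm $\rho_F$ is efficient. So is its deterministic version with all $Z_k=0$.*

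The proof is in Appendix C.

## 4 The Price of Misleading

### 4.1 Attackers Who Want an Accurate Estimate

Draw $\theta\sim N(0,I_p)$. Given $\theta$, factual points are i.i.d. with $y=x\cdot\theta+\sigma\varepsilon$, where $\sigma>0$ and $\varepsilon\sim N(0,1)$ is independent of $x$. The features have any fixed law with $\mathbb E|x|^6<\infty$ and invertible $\Sigma=\mathbb E\,xx^T$. Write $\|v\|_\Sigma^2=v^T\Sigma v$, so that $\|\beta-\theta\|_\Sigma^2$ is the excess prediction error of $\beta$.

Nature first gives the attacker $N_j$ points, where $N_j\to\infty$ and $N_j/N\to\alpha\in[0,\infty)$. It then gives $N$ points to honest agents, one at a time. Let $b_i$ be the model on display when the $i$-th honest point arrives.

A *policy* specifies, for each $N$, a finite number of identities, a randomized strategy, and a final estimate $\hat\theta$ computed from $O_j$ and the attacker's coins. All maps are measurable. They may depend on $\sigma$ and on the feature law. We place no bound on the number of identities or on the number and magnitude of fabricated points.

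**Definition 3.** A policy has *bias* $\delta\in\mathbb R^p$ if
$$D_N(\delta):=\mathbb E\,\frac1N\sum_{i=1}^N\min\{1,|b_i-\theta-\delta|\}\longrightarrow0 .$$
Its *risk* is
$$\lim_{c\to\infty}\ \liminf_{N\to\infty}\ \mathbb E\min\{c,\;N\|\hat\theta-\theta\|_\Sigma^2\}.$$
$\mathrm{Price}_\rho(\delta)$ is the infimum of the risk over policies that have bias $\delta$ against $\rho$.

In words, the price is the best error the attacker can have while the others, who use the displayed model, are off by $\delta$.

The score of an honest point at $\theta+\delta$ is $-\Sigma\delta+\xi(\delta)$, where $\xi(\delta)=\sigma\varepsilon x-(xx^T-\Sigma)\delta$ has mean zero. Define
$$V(\delta)=\mathrm{Cov}\,\xi(\delta)=\sigma^2\Sigma+\mathrm{Cov}(xx^T\delta),\qquad J(\delta)=\Sigma V(\delta)^{-1}\Sigma,$$
$$\Lambda(\delta)=\alpha\Sigma/\sigma^2+J(\delta),\qquad \pi(\delta)=\mathrm{tr}\big(\Sigma\,\Lambda(\delta)^{-1}\big).$$

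The baseline $\pi(0)=p\sigma^2/(1+\alpha)$ is the risk of least squares on all factual data. By Theorem 2, every agent attains it under $\rho_F$ when all are truthful.

**Theorem 3.** *For every $\delta$ and every efficient algorithm $\rho$,*
$$\mathrm{Price}_\rho(\delta)\ \le\ \pi(\delta)\ =\ \mathrm{Price}_{\rho_F}(\delta).$$

Thus one algorithm, which knows neither $\sigma$ nor the feature law, is optimal against all biases at once.

**Example 2.** Let $\alpha=0$ and $x=(1,z)$ with $z\sim N(0,I_d)$. For $\delta=(\delta_0,\delta')$,
$$\pi(\delta)=p\sigma^2+\mathbb E\big[|x|^2(x\cdot\delta)^2\big]-|\delta|^2=(d+1)\sigma^2+d\,\delta_0^2+(d+2)|\delta'|^2 .$$
The others have prediction error $\sigma^2+|\delta|^2$. Taking $|\delta|=\sigma$ gives the factor quoted in Section 1.3.

We prove the lower bound in Section 4.2 and the upper bound in Section 4.3.

### 4.2 A Lower Bound for All Attacks

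We use three technical lemmas, proved in Appendix B.

**Lemma 1.** *The function $J$ is continuous, and $J(\delta)\preceq J(0)=\Sigma/\sigma^2$. There is a constant $C$ with $J(\delta')\preceq(1+C|\delta-\delta'|)^2J(\delta)$ for all $\delta,\delta'$. For every $\eta>0$, we have $\inf_{|\delta|\ge\eta}\mathrm{tr}(J(0)-J(\delta))>0$.*

**Lemma 2.** *Let $(\xi_i)$ and $(\xi_i')$ be centered i.i.d. sequences in $\mathbb R^p$, with covariances $V,V'$ and third absolute moments at most $\mu$. Let $Z\sim N(0,I)$ be independent of them. Then for $\tau>0$,*
$$d_{TV}\Big(\sum_{i\le h}\xi_i+\tau Z,\ \sum_{i\le h}\xi'_i+\tau Z\Big)\le C_p\,h\Big(\frac{\|V-V'\|}{\tau^2}+\frac{\mu}{\tau^3}\Big).$$

For positive definite $\Lambda$, put $\psi_c(\Lambda)=\mathbb E\min\{c,\|X\|_\Sigma^2\}$ with $X\sim N(0,\Lambda^{-1})$. For singular $\Lambda\succeq0$, put $\psi_c(\Lambda)=c$. As $c\to\infty$, this increases to $\mathrm{tr}(\Sigma\Lambda^{-1})$, read as $\infty$ in the singular case.

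**Lemma 3.** *The function $\psi_c$ is continuous and non-increasing on the positive semidefinite cone. If $\theta$ is Gaussian with precision matrix $\Pi$, then $\mathbb E\min\{c,N\|a-\theta\|^2_\Sigma\}\ge\psi_c(\Pi/N)$ for every fixed $a$.*

The next theorem says that an honest point arriving while the display is off by $\delta$ is worth at most $J(\delta)$ in precision to the attacker.

**Theorem 4.** *Let $\Lambda_N=\frac1N\sum_{i=1}^N\Lambda(b_i-\theta)$. For each $c>0$, uniformly over policies against $\rho_F$,*
$$\mathbb E\min\{c,N\|\hat\theta-\theta\|_\Sigma^2\}\ \ge\ \mathbb E\,\psi_c(\Lambda_N)-o(1).$$

*Proof.* We reduce the attacker's view to one vector per epoch, replace these vectors by Gaussians, and bound the resulting posterior precision.

**Reducing the view.** For each $k$, draw independent model points $(x_{k,i},y_{k,i})$, $0\le i\le k^7$. An honest point landing in the feature slot of epoch $k$ is taken to be point $(k,0)$. The $i$-th honest point landing in a score slot of that epoch is taken to be point $(k,i)$. A point's slot is decided before the point is drawn, so this preserves the law of the run.

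Let $k_0=\lfloor N^{1/16}\rfloor$. For the purpose of estimation, we give the attacker the following information $\mathcal B$:

- its own coins and factual points;
- all $x_{k,0}$, and all $x_{k,i}$ with $k\le k_0$;
- a hint $\tilde\theta=\theta+N^{-1/3}\zeta$, where $\zeta\sim N(0,I)$ is independent of everything else.

Let $K$ be the first epoch that the run does not complete. For $k\le K$, let $h_k$ be the number of honest points in its score slots, and put
$$W_k=\sum_{i=1}^{h_k}g(\beta_{k-1};x_{k,i},y_{k,i})+\tau_kZ_k .$$
On every run, $h_k\le k^7$ and $\sum_kh_k\le N$.

The display does not change during an epoch. By induction, $(\mathcal B,W_1,\dots,W_{k-1})$ therefore determines $\beta_{k-1}$, the attacker's points in epoch $k$, the slots of the honest points, and whether $k=K$. If $k<K$, then $W_k$ additionally determines $\beta_k$. Hence $\hat\theta$ and all $b_i$ are functions of $(\mathcal B,W_1,\dots,W_K)$. These functions are defined for all values of the $W_k$, since $Z_k$ can take any value.

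**Replacing the observations.** Condition on $\theta$, $\mathcal B$ and $W_1,\dots,W_{k-1}$, and abbreviate $\beta=\beta_{k-1}$. For $k\le k_0$, with $A_k=\sum_{i=1}^{h_k}x_{k,i}x_{k,i}^T$, we have exactly
$$W_k\sim N\big(A_k(\theta-\beta),\ \sigma^2A_k+\tau_k^2I\big).\tag{1}$$
For $k>k_0$, the vector $W_k$ is $h_k\Sigma(\theta-\beta)+\tau_kZ_k$ plus $h_k$ independent copies of $\xi(\beta-\theta)$. Define a *surrogate experiment* by replacing this conditional law with
$$N\big(h_k\Sigma(\theta-\beta),\ h_kV(\beta-\tilde\theta)+\tau_k^2I\big).\tag{2}$$
The covariance in (2) uses the hint, so it is known to the attacker.

Fix $B\ge1$ and consider the event $E_B=\{|\theta|\le B,\ |\zeta|\le B\}$. Since $V$ is a quadratic polynomial, on $E_B$ we have
$$\|V(\beta-\theta)-V(\beta-\tilde\theta)\|\le C_BN^{-1/3}(1+|\beta|).$$
Both $\xi(\beta-\theta)$ and $N(0,V(\beta-\tilde\theta))$ have third absolute moment at most $C_B(1+|\beta|)^3$. By Lemma 2 and the choice of $\tau_k$, the two conditional laws of $W_k$ are within total variation distance
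$$C'_B\,h_k\big(N^{-1/3}k^{-6}+k^{-9}\big),$$
however large $\beta$ is. On every run,
$$\sum_{k>k_0}h_kk^{-9}\le\frac1{k_0},\qquad \sum_kh_kk^{-6}\le\sum_{k\le N^{1/8}}k+N^{-3/4}\sum_kh_k\le2N^{1/4}.$$

Couple the two experiments with the same $(\theta,\mathcal B)$, using a maximal coupling in each epoch for as long as they agree. They ever disagree with probability at most
$$\Pr(E_B^c)+C'_B\big(2N^{-1/12}+1/k_0\big).$$
Letting $N\to\infty$ and then $B\to\infty$ shows that this probability is $o(1)$, uniformly over policies. Both expectations in the theorem are of functions of $(\theta,\mathcal B,W_1,\dots,W_K)$ with values in $[0,c]$. It therefore suffices to prove the theorem in the surrogate experiment.

**Bounding the posterior precision.** In (1) and (2), given $\mathcal B$ and the earlier observations, the mean is affine in $\theta$ and the covariance does not depend on $\theta$. The stopping rule is also a function of the observations. The posterior of $\theta$ is thus Gaussian. With $A_{\rm own}=\sum xx^T$ over the attacker's factual points, its precision is
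$$\begin{aligned}\Pi={}&(1+N^{2/3})I+\frac{A_{\rm own}}{\sigma^2}+\sum_{k\le \min(k_0,K)}A_k(\sigma^2A_k+\tau_k^2I)^{-1}A_k\\&+\sum_{k_0<k\le K}h_k^2\,\Sigma\big(h_kV(\beta_{k-1}-\tilde\theta)+\tau_k^2I\big)^{-1}\Sigma .\end{aligned}$$

The first sum has norm at most $\sigma^{-2}\sum_{k\le k_0}\sum_{i=1}^{k^7}|x_{k,i}|^2=O_P(\sqrt N)$. By Lemma 1, the $k$-th term of the second sum is at most
$$h_kJ(\beta_{k-1}-\tilde\theta)\preceq(1+C|\tilde\theta-\theta|)^2\,h_kJ(\beta_{k-1}-\theta).$$
Each honest point of epoch $k$ has $b_i=\beta_{k-1}$. Since $J$ is bounded and $A_{\rm own}/N\to\alpha\Sigma$ in probability, we obtain
$$\Pi/N\preceq\Lambda_N+o_P(1)\,I,$$
with an error term that does not depend on the policy.

By Lemma 3, the posterior expected loss of any estimate is at least $\psi_c(\Lambda_N+o_P(1)I)$. We have $0\preceq\Lambda_N\preceq\Lambda(0)$, and $\psi_c$ is bounded and uniformly continuous on compact sets. Taking expectations completes the proof. ∎

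If a policy has bias $\delta$, then $\Lambda_N\to\Lambda(\delta)$ in probability, because $J$ is bounded and continuous. Letting $N\to\infty$ and then $c\to\infty$ gives $\mathrm{Price}_{\rho_F}(\delta)\ge\pi(\delta)$, the lower bound in Theorem 3.

Theorem 4 also covers attacks whose bias never settles.

**Corollary 1.** *Against $\rho_F$, every policy with $\liminf_N D_N(0)>0$ has risk strictly greater than $\pi(0)$.*

*Proof.* Choose $\eta>0$ with $D_N(0)\ge3\eta$ for large $N$. The fraction of indices with $|b_i-\theta|\ge\eta$ has mean at least $2\eta$, so it is at least $\eta$ with probability at least $\eta$. On that event, Lemma 1 places $\Lambda_N$ in a compact set
$$\mathcal K=\{\Lambda:\ 0\preceq\Lambda\preceq\Lambda(0),\ \mathrm{tr}(\Lambda(0)-\Lambda)\ge\eta'\},$$
where $\eta'>0$ does not depend on $N$.

On $\mathcal K$ we have $\mathrm{tr}(\Sigma\Lambda^{-1})>\pi(0)$, so the increasing open sets $\{\psi_c>\pi(0)\}$ cover $\mathcal K$. By compactness, there is $\kappa>0$ with $\psi_c\ge\pi(0)+\kappa$ on $\mathcal K$ for all large $c$. Hence $\mathbb E\psi_c(\Lambda_N)\ge\psi_c(\Lambda(0))+\eta\kappa$. By Theorem 4, the risk is at least $\pi(0)+\eta\kappa$. ∎

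### 4.3 Mimicry Attacks and Optimality

For the upper bound, the attacker makes the whole ledger an i.i.d. sample from the wrong distribution. An efficient algorithm must fit that sample accurately, and in doing so it reveals the honest score.

> **Strategy Template 1: A mimicry attack with parameters $\delta,r$**
>
> 1. Let $\theta_r$ be the least squares fit of the attacker's first $r$ factual points, or $0$ if it is undefined. Set $\gamma=\theta_r+2\delta$.
> 2. At the start, and after each honest update, toss a fair coin until it shows tails.
> 3. For each head, draw a fresh $x$ from the feature law and send the single point $(x,x\cdot\gamma)$.

Capping the number of consecutive updates at $\lceil2\log_2N\rceil$ changes the run with probability $O(1/N)$. That many identities therefore suffice, and we analyze the uncapped attack.

*Proof of the upper bound in Theorem 3.* Fix $r$, and condition on $\theta$ and the attacker's first $r$ points. The ledger receives the first $T=2N+O_P(\sqrt N)$ terms of an i.i.d. sequence, each honest or fabricated with probability $\frac12$. The population least squares fit of this mixture is
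$$\tfrac12(\theta+\gamma)=\theta+\delta_r,\qquad \delta_r=\delta+\tfrac12(\theta_r-\theta).$$

**The bias.** Let $\beta^{(t)}$ be the output of $\rho$ on the first $t$ terms of the sequence. Efficiency gives $\beta^{(t)}\to\theta+\delta_r$ in probability. The $b_i$ are outputs at distinct times below $T$, and $\Pr(T\le3N)\to1$. Averaging over $t<3N$ and then removing the conditioning gives
$$\limsup_ND_N(\delta)\le\mathbb E\min\{1,|\delta_r-\delta|\}.\tag{3}$$

**The estimate.** Take $t=\lfloor2N-N^{2/3}\rfloor$, so that $\Pr(t\le T)\to1$, and write $\beta=\beta^{(t)}$. Let $h$ be the number of honest points among the first $t$. It depends only on the coins, and $h/N\to1$ in probability. Let $F$ be the total score at $\beta$ of the fabricated points among the first $t$. The attacker computes
$$\theta^{\rm pub}=\beta-\Sigma^{-1}F/h .$$

The total score of all $t$ points vanishes at their least squares fit, so by efficiency it is $o_P(\sqrt N)$ at $\beta$. Summing over the honest points,
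$$-F=h\Sigma(\theta-\beta)+\sum_{i\le h}\xi_i(\beta-\theta)+o_P(\sqrt N).$$
Replacing $\xi_i(\beta-\theta)$ by $\xi_i(\delta_r)$ changes the sum by $o_P(\sqrt N)$, because $\sum_{i\le h}(x_ix_i^T-\Sigma)=O_P(\sqrt N)$. The central limit theorem now gives
$$\sqrt N(\theta^{\rm pub}-\theta)\Rightarrow N\big(0,J(\delta_r)^{-1}\big).$$

The attacker combines this with its own factual points:
$$\hat\theta=\Big(\frac{A_{\rm own}}{\sigma^2}+NJ(\delta)\Big)^{-1}\Big(\frac1{\sigma^2}\sum_{\rm own}xy+NJ(\delta)\,\theta^{\rm pub}\Big).$$
Its points after the first $r$ are conditionally independent of $\theta^{\rm pub}$. So $\sqrt N(\hat\theta-\theta)$ converges conditionally to a centered Gaussian with covariance
$$\Lambda(\delta)^{-1}\big(\alpha\Sigma/\sigma^2+J(\delta)J(\delta_r)^{-1}J(\delta)\big)\Lambda(\delta)^{-1}.\tag{4}$$

**Letting $r$ grow.** As $r\to\infty$, we have $\delta_r\to\delta$ almost surely. The bound (3) tends to zero, and the unconditional limit law, a mixture of the Gaussians (4), tends to $N(0,\Lambda(\delta)^{-1})$. Weak convergence is metrizable, so we may let $r=r(N)\le N_j$ grow slowly enough that
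$$D_N(\delta)\to0\qquad\text{and}\qquad\sqrt N(\hat\theta-\theta)\Rightarrow N(0,\Lambda(\delta)^{-1}).$$
This policy has bias $\delta$ and risk $\pi(\delta)$. By Theorem 2 the argument applies to $\rho_F$ as well, which completes the proof of Theorem 3. ∎

Algorithms that stay near least squares on all inputs charge nothing. To show this, we follow mimicry with a version of the triangulation attack of [7].

**Proposition 2.** *Suppose that on every full-rank input of $t$ points, the output of $\rho$ is within $\epsilon_t=o(t^{-1/2})$ of least squares, where each $\epsilon_t$ is a finite constant. Then $\mathrm{Price}_\rho(\delta)\le\pi(0)$ for all $\delta$.*

*Proof.* The algorithm is efficient, so the policy above has bias $\delta$. At its last output $\beta=O_P(1)$, the total score of the ledger is $o_P(\sqrt N)$. Subtracting its own contribution, the attacker learns the honest score at $\beta$ up to $o_P(\sqrt N)$.

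Let $H=\sum xx^T$ over the ledger, which is invertible with probability tending to one. Fix a basis $v_1,\dots,v_p$ of feature vectors. The attacker now sends $(v_1,L),(v_2,L^2),\dots,(v_p,L^p)$, one at a time. As $L\to\infty$, the $m$-th output divided by $L^m$ tends to $w_m=(H+\sum_{i\le m}v_iv_i^T)^{-1}v_m$. Thus
$$Hw_m=v_m-\sum_{i\le m}(v_i\cdot w_m)v_i .$$
The Sherman–Morrison formula gives $v_m\cdot w_m<1$, so the right-hand sides are linearly independent. Hence the $w_m$ form a basis, and $H$ is a continuous function of them.

For $L=L(N)$ large enough, the attacker therefore learns the honest $\sum xx^T$ within error $1$, with probability tending to one. Together with the honest score, this gives the honest $\sum xy$ up to $o_P(\sqrt N)$. It can then compute least squares on all factual data up to $o_P(N^{-1/2})$, which has risk $\pi(0)$. ∎

## 5 Discussion

For regression, continuous communication and unlimited identities are compatible with both safety and efficiency. Our ledger achieves this by learning from each label only through the model that everyone is shown.

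### 5.1 Scope of the Guarantees

A fixed bias costs the victims a constant excess error, and costs the attacker an excess error of order $1/N$. This deters a firm that puts its own accuracy first, as in [7]. Theorem 3 shows that no efficient algorithm offers a stronger deterrent in our model.

The statistical price does not cover deviations of zero bias, such as withholding one's data, or corruption after the last honest update. Theorem 1 covers every deviation that changes a last output, under the exact requirement (ii). That theorem relies on pending honest updates being invisible to the attacker.

### 5.2 Further Model Extensions

Our epochs are long, with about $t^{1/8}$ changes of model in the first $t$ points. We chose the exponents to keep the Gaussian comparison short, and we do not know the fastest refresh rate compatible with the optimal price. Other losses, heterogeneous firms and several simultaneous attackers also remain open.

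## A Related Work

### A.1 Incentives in Collaborative Learning

Non-cooperative computation (NCC) originates in [12], and was applied to one-shot data analysis in [10]. The closest work is [7], which supplies our protocol and vulnerability notion. Its Lemma 4 confounds an attacker in the periodic protocol using data that agree with the corrupted output. Claim 1 adapts that idea to an attacker who may probe afterwards.

The discussion in [7] notes that the order of samples can affect training (§6.1.3), and suggests that an approximate algorithm should make attacks increase the attacker's error (§6.1.4). It gives no construction. Theorem 3 provides one and determines the largest increase compatible with efficiency.

Dorner et al. [5] obtain honesty among competitors through payments or, for mean estimation, through noise added to a suspect's private reply. Chen et al. [3] corrupt the data returned to an agent according to how its report differs from the others'. Chakarov et al. [2] use payments in federated gradient descent. These mechanisms penalize identified participants. Our ledger cannot tell who sent an update, and gives everyone the same answer.

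### A.2 Recursive Estimation and Gaussian Comparison

Algorithm 1 is a stochastic Newton method, and the efficiency of such recursions is classical [6]. We prove Theorem 2 because our version has growing epochs and state-dependent noise. The term $\mathrm{Cov}(xx^T\delta)$ is the familiar multiplicative noise of stochastic least squares [4], which we use as a penalty.

Lemma 2 is Lindeberg's replacement argument [11]. Gaussian limits of batched adaptive experiments are studied in [8]. Here we need a comparison that is uniform over adversarially chosen batches and evaluation points. The stream produced by mimicry is a contamination mixture in the sense of [9].

## B Technical Lemmas for the Lower Bound

*Proof of Lemma 1.* The first assertions follow from continuity of $V$ and $V(\delta)\succeq\sigma^2\Sigma$. For any vector $w$, the triangle inequality gives
$$\|w\cdot\xi(\delta)\|_{L^2}\le\|w\cdot\xi(\delta')\|_{L^2}+C'|w||\delta-\delta'|\le(1+C|\delta-\delta'|)\,\|w\cdot\xi(\delta')\|_{L^2},$$
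where the last step uses $V(\delta')\succeq\sigma^2\Sigma$. Squaring gives $V(\delta)\preceq(1+C|\delta-\delta'|)^2V(\delta')$, and inverting gives the comparison for $J$.

Suppose $V(\delta)=V(0)$ for some $\delta\ne0$. Then $x(x\cdot\delta)=\Sigma\delta\ne0$ almost surely, so $x$ lies in a one-dimensional subspace. This contradicts the invertibility of $\Sigma$, as $p\ge2$. Hence $\mathrm{tr}(J(0)-J(\delta))$ has a positive minimum on the sphere $|\delta|=\eta$. It is non-decreasing along rays from the origin, because $V$ is. ∎

*Proof of Lemma 2.* We may take the two sequences independent. For a Borel set $A$, let $f(z)=\Pr(z+\tau Z\in A)$. Differentiating the Gaussian density bounds the second and third derivatives of $f$ by $C_p\tau^{-2}$ and $C_p\tau^{-3}$.

In $\mathbb Ef(\sum_i\xi_i)$, replace the $\xi_i$ by the $\xi_i'$ one at a time. At each step, expand $f$ to second order around the sum of the other $h-1$ terms. The constant terms cancel and the linear terms have mean zero. The quadratic terms differ in mean by at most a dimensional constant times $\|V-V'\|\tau^{-2}$, and the remainders by at most such a constant times $\mu\tau^{-3}$. Sum over the $h$ steps and take the supremum over $A$. ∎

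*Proof of Lemma 3.* Anderson's inequality [1] states that $\Pr(X+a\in A)\le\Pr(X\in A)$ for a centered Gaussian $X$, a symmetric convex set $A$, and any vector $a$. Applying it to the sublevel sets of $\|\cdot\|_\Sigma$ gives the last assertion. It also gives monotonicity, since increasing the covariance amounts to adding an independent vector.

Continuity at positive definite matrices follows from bounded convergence. As $\Lambda$ approaches a singular matrix, the density of $N(0,\Lambda^{-1})$ is at most $(2\pi)^{-p/2}\sqrt{\det\Lambda}\to0$. So $\Pr(\|X\|^2_\Sigma<c)\to0$ and $\psi_c(\Lambda)\to c$. ∎

## C Missing Proof for Forgetful Regression

*Proof of Theorem 2.* Let $\theta=\Sigma^{-1}\mathbb E\,xy$. The scores $g_i=g(\theta;x_i,y_i)$ are centered and have finite variance. By the normal equations and the law of large numbers, least squares on $t$ points equals
$$\theta+\frac1t\,\Sigma^{-1}\sum_{i\le t}g_i+o_P(t^{-1/2}).\tag{5}$$
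We show that $\rho_F$ has the same expansion.

Over the score slots of epoch $k$, let $Y_k$ be the sum of the $g_i$ and let $C_k$ be the average of the $x_ix_i^T$. Put $P_k=kS_k^{-1}$. The strong law gives $P_k\to\Sigma^{-1}$ almost surely. Chebyshev's inequality and the Borel–Cantelli lemma give $C_k\to\Sigma$ and $|Z_k|/k\to0$ almost surely.

Let $e_k=\beta_k-\theta$ and $u_k=\nu_ke_k$, with $u_0=0$. Since $G_k=Y_k-k^7C_ke_{k-1}$, the update rule reads
$$u_k=u_{k-1}+P_k\big(Y_k+k^3(1+|\theta|)Z_k\big)+r_k,$$
$$r_k=k^7(I-P_kC_k)e_{k-1}+k^3(|\beta_{k-1}|-|\theta|)P_kZ_k .$$
Write $u_k=M_k+R_k$, where $R_k=\sum_{i\le k}r_i$.

**The main term.** Condition on the $\sigma$-field $\mathcal F$ generated by all feature slots. This fixes the $P_k$ and leaves the increments of $M_k$ independent and centered. Hence $\mathbb E[|M_k|^2\mid\mathcal F]\le\Gamma^2k^8$ for a finite $\mathcal F$-measurable $\Gamma$. Moreover, almost surely,
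$$\mathbb E\Big[\big|M_k-\Sigma^{-1}\textstyle\sum_{i\le k}Y_i\big|^2\,\Big|\,\mathcal F\Big]\le C\sum_{i\le k}\big(i^7\|P_i-\Sigma^{-1}\|^2+i^6\|P_i\|^2\big)=o(k^8).\tag{6}$$

**The remainder.** Since $\nu_k\sim k^8/8$, for $k\ge2$ we have $|r_k|\le a_k|u_{k-1}|/k$, where $a_k\to0$ almost surely. Fix $\eta\in(0,1]$. Beyond an almost surely finite index we have $a_k\le\eta$, and then
$$\frac{|R_k|}{k+1}\le\frac{|R_{k-1}|}{k}+\eta\,\frac{|M_{k-1}|}{k^2}.$$
Summing gives, almost surely,
$$\frac{|R_k|}{k^4}\le o(1)+\eta\cdot\frac{k+1}{k^4}\sum_{i\le k}\frac{|M_{i-1}|}{i^2}.$$
The factor multiplying $\eta$ does not depend on $\eta$. Its conditional mean given $\mathcal F$ is at most $2\Gamma$, so it is bounded in probability. As $\eta$ is arbitrary, $R_k=o_P(k^4)$. Together with (6), this yields
$$\beta_k=\theta+\frac1{\nu_k}\Sigma^{-1}\sum_{i\le k}Y_i+o_P(\nu_k^{-1/2}).$$

If $k$ epochs are complete after $t$ points, then $\nu_k/t\to1$. The remaining $t-\nu_k=o(t)$ scores sum to $o_P(\sqrt t)$, so the output has the expansion (5). Every step also holds when all $Z_k=0$. ∎
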